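# A Short Proof of the Unified Outer Bounds for Two-Receiver Interference Networks

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani derived twelve rate constraints that form a common outer bound for the two-user Broadcast Channel (BC), the Classical Interference Channel (CIC) and the Cognitive Radio Channel (CRC) with private messages. We give a short proof for finite-alphabet and Gaussian channels, reading the bound, as its original proof requires, as a closed region. When block entropies are replaced by single-letter entropies, the two receivers incur the same error, a fact that goes back to Körner and Marton. We treat this error as a potential on sets of messages. Each of the twelve constraints then follows from one instance of a single inequality, or from the sum of two. The same inequality gives the additional constraint for one-sided channels. We also give complete proofs of the three principal capacity theorems that rest on the bound: the sum-rate capacities of the CIC with mixed interference and of the one-sided CIC with noisy interference, and the capacity region of the CRC whose cognitive receiver is more capable.**

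***Index Terms: Outer Bounds; Broadcast Channels; Interference Channels; Cognitive Radio Channels; Single-Letterization.***

# I. INTRODUCTION

For Shannon's point-to-point channel, the weak converse takes a few lines: Fano's inequality turns the rate into a block mutual information, and subadditivity of entropy reduces the block to one letter. With two receivers, block entropies occur with both signs, and the reduction is usually carried out anew for each rate constraint. For a bound with many constraints, these calculations make up most of the proof.

This is the case for the central result of [1], a unified outer bound for the BC, the CIC and the CRC from which the new capacity theorems of that paper are deduced. We show that the reduction has to be done only once.

## ➢ Elements of the Proof

For every set $S$ of messages there is a number $\varphi(S)$ such that

$$\tfrac1n H(Y_j^n|S)=H(Y_j|S,Z,Q)+\varphi(S)\qquad\text{for both } j=1,2.$$

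Here $Q$ is a random time and $Z$ is the auxiliary variable of [1]. The rate of a message $M_k$ that is decoded when $S$ is known is therefore at most a single-letter information plus the drop $\varphi(S)-\varphi(S,M_k)$. Since $\varphi$ does not depend on the receiver, successive drops telescope, whichever receivers decode the messages. Only the first and last values of $\varphi$ have to be estimated.

## ➢ Previous Works

The identity above is classical. For a single conditioning variable it belongs, together with its two bounds on $\varphi$, to the entropy characterization of Körner and Marton [2], [3, Ch. 15]. It is equivalent to the Csiszár–Körner sum identity [4], and its proof by telescoping is also known [3], [5]. Gohari and Nair [6] use the corresponding formula for differences of mutual informations as a basic converse tool.

The closest treatment of a whole outer bound that we know is Nair's note [7] on the BC. It imposes the sum identity for every subset of the messages and derives sum-rate constraints from individual ones. It keeps past and future outputs as separate auxiliaries, and it recovers the sum-rate constraints by a further chain-rule calculation.

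The Gaussian cases of the two sum-rate theorems are in [8] and [9]. Zhu and Chen [10] proved discrete versions under Markov hypotheses. Farsani and Khandani [11] later treated less-noisy interference channels with many users by repeated use of the sum identity. Vaezi [12] obtained the capacity of the more-capable CRC concurrently with [1]. The coding schemes below are the standard ones used in [1], and the one for the CRC is the superposition scheme of [13].

## ➢ Our Contribution

The theorems and the choice of auxiliaries are those of [1]. Our contribution is the derivation of the whole outer bound from one inequality, (III~3) below.

In [1], the bound and its one-sided supplement take five separate calculations, namely (III~62), (III~63), (III~65), (III~66) and (III~85) of that paper. Four of them invoke the sum identity, and a time reversal supplies the mirror-image constraints. All of this is replaced by Lemma II.1 and (III~3). The capacity theorems in [1] also use lemmas that extend their hypotheses to dependent inputs and to further conditioning. These are not needed here, because we apply each hypothesis directly to a conditional law that it already covers.

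No result of the cited papers is assumed. We use only the basic properties of entropy, Fano's inequality, the law of large numbers and, in the Appendix, Carathéodory's theorem.

# II. PRELIMINARIES AND NETWORK MODEL

## II.A) Preliminaries

***Notations:*** We write $Y_j^t=(Y_{j,1},\dots,Y_{j,t})$ and $Y_{j,t}^n=(Y_{j,t},\dots,Y_{j,n})$. The symbol $H$ denotes entropy or differential entropy. Logarithms are binary, and $\psi(x)=\frac12\log(1+x)$.

Given random sequences $Y_1^n,Y_2^n$, let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put

$$Z_t=(Y_1^{t-1},Y_{2,t+1}^n),\qquad Z=Z_Q,\qquad Y_j=Y_{j,Q}. \tag{II~1}$$

***Lemma II.1)*** *Let $S$ be a random variable jointly distributed with $Y_1^n,Y_2^n$, and suppose that the entropies involved are finite. There is a number $\varphi(S)$ such that, for both $j=1$ and $j=2$,*

$$\tfrac1n H(Y_j^n|S)=H(Y_j|S,Z,Q)+\varphi(S), \tag{II~2}$$

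$$0\le\varphi(S)\le I(Z;Y_j|S,Q). \tag{II~3}$$

*Proof of Lemma II.1)* Let $h_t=H(Y_1^t,Y_{2,t+1}^n|S)$. Then $h_t=H(Z_t,Y_{1,t}|S)$ and $h_{t-1}=H(Z_t,Y_{2,t}|S)$, so

$$H(Y_1^n|S)-H(Y_2^n|S)=\sum_{t=1}^n(h_t-h_{t-1})=\sum_{t=1}^n\big[H(Y_{1,t}|S,Z_t)-H(Y_{2,t}|S,Z_t)\big].$$

Thus (II~2) defines the same number for $j=1$ and $j=2$. The bounds (II~3) say that

$$\sum_t H(Y_{j,t}|S,Z_t)\le H(Y_j^n|S)\le\sum_t H(Y_{j,t}|S).$$

This follows from the chain rule, taken forwards for $j=1$ and backwards for $j=2$, since conditioning reduces entropy. ■

The next lemma is Shannon's threshold test [14]. It is needed only for achievability.

***Lemma II.2)*** *Let $I=I(B;Y|A)<\infty$, let $\imath=\log\frac{dP_{BY|A}}{d(P_{B|A}\times P_{Y|A})}$, and let $\eta>0$. Say that three sequences pass the test $(B|A)$ if $\sum_t\imath(A_t,B_t,Y_t)\ge n(I-\eta)$.*

*Sequences drawn i.i.d. from $P_{ABY}$ pass with probability tending to one. If $B^n$ is redrawn from $\prod_tP_{B|A}(\cdot|A_t)$, independently of $Y^n$ given $A^n$, they pass with probability at most $2^{-n(I-\eta)}$.*

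*Proof of Lemma II.2)* The first claim is the law of large numbers. The second is Markov's inequality, since $2^{\sum_t\imath}$ has mean one after the redrawing. ■

Hence, if $R<I$ and $\eta$ is small, the test rejects all of $2^{nR}$ such false codewords with probability tending to one.

## II.B) Memoryless Networks with Two Receivers

A memoryless channel $\mathbb P(y_1,y_2|x)$ is used without feedback. When there are two transmitters, $X=(X_1,X_2)$. Throughout, the channel is of one of two kinds:

- *Discrete:* all alphabets are finite.
- *Gaussian:* each output is a linear function of the real inputs plus its own independent standard normal noise. Each input has a positive average power limit, and all single-letter input laws are required to respect these limits.

A code of length $n$ maps independent uniform messages $M_1,M_2$, of rates $R_1,R_2$, deterministically to $X^n$. Receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability, and the sum-rate capacity is the largest value of $R_1+R_2$ in it.

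For a fixed code on a Gaussian channel, the output vectors in the proof of Lemma II.1 are finite mixtures of nondegenerate Gaussian vectors, also when messages are given. Their entropies are therefore finite, and the lemma applies to both kinds of channel.

# III. BASIC STRUCTURES

## III.A) Channel Models

The BC has one transmitter, which knows both messages. In the CIC, transmitter $k$ knows only $M_k$. In the CRC, transmitter 1 (cognitive) knows both messages, and transmitter 2 (primary) knows only $M_2$. A CIC or CRC is *one-sided* if $\mathbb P(y_2|x_1,x_2)=\mathbb P(y_2|x_2)$. The Gaussian CIC and CRC are taken in the standard form

$$Y_1=X_1+aX_2+N_1,\qquad Y_2=bX_1+X_2+N_2,\qquad \mathbb E[X_k^2]\le P_k.$$

***Definition III.1:*** *A law*

$$P_QP_{M_1}P_{M_2}P_{Z|M_1M_2Q}P_{X|M_1M_2Q}\,\mathbb P(y_1,y_2|x)$$

*is admissible if $M_1,M_2$ are uniform on finite sets and each input is a deterministic function of $Q$ and the messages known to its transmitter.*

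## III.B) The Unified Outer Bounds

***Theorem III.1)*** **[1, Th. III.1–III.5]** *The capacity region of the BC, the CIC or the CRC lies in the closure of the set of pairs $(R_1,R_2)\in\mathbb R_+^2$ that satisfy, for some admissible law,*

$$\begin{aligned}
R_k&\le I(M_k;Y_k|Z,Q)+I(Z;Y_j|Q), &&(a)\\
R_k&\le I(M_k;Y_k|M_l,Z,Q)+I(Z;Y_j|M_l,Q), &&(b)\\
R_1+R_2&\le I(M_k;Y_k|M_l,Z,Q)+I(M_l;Y_l|Z,Q)+I(Z;Y_j|Q) &&(c)
\end{aligned} \tag{III~1}$$

*for all $(k,l)\in\{(1,2),(2,1)\}$ and $j\in\{1,2\}$. For a one-sided CIC or CRC, one may also impose*

$$R_1\le I(M_1;Y_1|Z,Q)-I(M_1;Y_2|Z,Q). \tag{III~2}$$

*Proof of Theorem III.1)* Fix a code, and use (II~1) with $X=X_Q$. The resulting law is admissible, because the outputs at time $t$ are independent of $(M_1,M_2,Z_t)$ given the input at time $t$.

Put $r_k=\frac1nI(M_k;Y_k^n)$. By Fano's inequality, $(r_1,r_2)\to(R_1,R_2)$ along any sequence of codes with limiting rates $(R_1,R_2)$ and vanishing error probability. It is thus enough to show that $(r_1,r_2)$ satisfies the constraints.

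Let $S$ be either $\emptyset$ or $M_l$. The messages are independent, so $nr_k\le H(Y_k^n|S)-H(Y_k^n|S,M_k)$. By (II~2),

$$\boxed{\,r_k\le I(M_k;Y_k|S,Z,Q)+\varphi(S)-\varphi(S,M_k).\,} \tag{III~3}$$

Now bound the added value of $\varphi$ from above, and the subtracted value from below, by (II~3).

- The choice $S=\emptyset$ gives (a).
- The choice $S=M_l$ gives (b).
- For (c), first add (III~3) for $r_l$ with $S=\emptyset$ to (III~3) for $r_k$ with $S=M_l$. The term $\varphi(M_l)$ cancels, leaving $\varphi(\emptyset)-\varphi(M_1,M_2)\le I(Z;Y_j|Q)$.

On a one-sided channel $Y_2^n$ is independent of $M_1$, so (II~2) with $j=2$ gives

$$\varphi(\emptyset)-\varphi(M_1)=-I(M_1;Y_2|Z,Q).$$

Then (III~3) with $k=1$ and $S=\emptyset$ is (III~2). ■

***Remarks III.1:***

1. The twelve inequalities (III~1) are exactly those of [1, (III~70)]. In that display the chain rule has been used to merge two terms when $j=k$ in (a) and (b), and when $j=l$ in (c).

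2. The closure is not written in [1], but it is implicit in the limit $n\to\infty$ taken there. With finite message sets it cannot be dropped. For example, let receiver 1 of a BC see the binary channel that preserves 0 and turns 1 into 0 with probability $1/3$. Its capacity $C_1$ is attained only at the irrational value $P_X(1)=3/(2+3\sqrt3)$. Every admissible $P_{X|Q=q}$ is rational, so (a) forces $R_1\le I(X;Y_1|Q)<C_1$. Yet $(C_1,0)$ is in the capacity region.

## III.C) Capacity Results for the Two-User CIC and CRC

In each converse we keep the law induced by a code and bound $(r_1,r_2)$. Following [1], put $U=(M_1,Z,Q)$ and $V=(M_2,Z,Q)$. Since $X$ is a function of $(M_1,M_2,Q)$, constraint (c) with $j=l$ reads

$$r_1+r_2\le I(U;Y_1|Q)+I(X;Y_2|U), \tag{III~4}$$

$$r_1+r_2\le I(V;Y_2|Q)+I(X;Y_1|V). \tag{III~5}$$

Power limits in the random codes, attainment of the maxima and closedness of the discrete CRC region are routine. They are verified in the Appendix.

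### III.C.1) The Two-User CIC

***Definition III.2:*** *The CIC has mixed interference if, for all laws $P_{WX_1}P_{X_2}\,\mathbb P(y_1,y_2|x_1,x_2)$,*

$$I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1),\qquad I(W;Y_2|X_2)\le I(W;Y_1|X_2). \tag{III~6}$$

***Theorem III.2)*** **[1, Th. III.6]** *The sum-rate capacity of a CIC with mixed interference is*

$$\max_{P_QP_{X_1|Q}P_{X_2|Q}}\min\big\{I(X_1,X_2;Y_1|Q),\ I(X_1;Y_1|X_2,Q)+I(X_2;Y_2|Q)\big\}. \tag{III~7}$$

*Proof of Theorem III.2)* The inputs induced by a code are independent given $Q$.

Given $U=u$, the input $X_1$ is constant, so the conditional input law is a product law. The first hypothesis applies to it, and averaging over $u$ gives $I(X;Y_2|U)\le I(X;Y_1|U)$. Hence (III~4) yields $r_1+r_2\le I(X;Y_1|Q)$.

Given $(X_2,Q)=(x_2,q)$, the input $X_2$ is constant, so the second hypothesis applies with $W=V$. Since $V$ determines $X_2$ and $Q$, (III~5) yields

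$$\begin{aligned}
r_1+r_2&\le I(X_2;Y_2|Q)+I(V;Y_1|X_2,Q)+I(X;Y_1|V)\\
&=I(X_2;Y_2|Q)+I(X_1;Y_1|X_2,Q).
\end{aligned}$$

For achievability, draw a common i.i.d. sequence $Q^n$, and then independent codewords $X_k^n(m_k)$ from $\prod_tP_{X_k|Q}(\cdot|Q_t)$. Both receivers find $m_2$ by the test $(X_2|Q)$. Receiver 1 then finds $m_1$ by the test $(X_1|X_2,Q)$. By Lemma II.2, the rates can approach $R_1=I(X_1;Y_1|X_2,Q)$ and $R_2=\min_jI(X_2;Y_j|Q)$. Their sum is the minimum in (III~7). ■

***Definition III.3:*** *A one-sided CIC has noisy interference if $I(W;Y_1|X_1)\le I(W;Y_2|X_1)$ for all laws $P_{X_1}P_{WX_2}\,\mathbb P(y_1,y_2|x_1,x_2)$.*

***Theorem III.3)*** **[1, Th. III.7]** *The sum-rate capacity of a one-sided CIC with noisy interference is*

$$\max_{P_QP_{X_1|Q}P_{X_2|Q}}\big(I(X_1;Y_1|Q)+I(X_2;Y_2|Q)\big). \tag{III~8}$$

*Proof of Theorem III.3)* The hypothesis is the second condition of (III~6) with the users exchanged. The second converse bound above used only that condition, so

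$$r_1+r_2\le I(X_1;Y_1|Q)+I(X_2;Y_2|X_1,Q).$$

The last term equals $I(X_2;Y_2|Q)$, because $X_1$ is independent of $(X_2,Y_2)$ given $Q$. For achievability, use the same codebooks and let receiver $k$ apply the test $(X_k|Q)$. ■

### III.C.2) The CRC

***Definition III.4:*** *The cognitive receiver of a CRC is more capable if $I(X;Y_2)\le I(X;Y_1)$ for every law of $X=(X_1,X_2)$.*

***Theorem III.4)*** **[1, Th. III.8]** *If the cognitive receiver is more capable, the capacity region of the discrete CRC is the union, over all $P_{VX_1X_2}$, of the sets of pairs in $\mathbb R_+^2$ with*

$$\begin{aligned}
R_1&\le I(X_1;Y_1|X_2),\\
R_2&\le I(V,X_2;Y_2),\\
R_1+R_2&\le I(X_1;Y_1|V,X_2)+I(V,X_2;Y_2),\\
R_1+R_2&\le I(X_1,X_2;Y_1).
\end{aligned} \tag{III~9}$$

*For a Gaussian CRC with the same property, it is the closure of this union.*

*Proof of Theorem III.4)* The input $X_2$ is a function of $(M_2,Q)$, and hence of $V$. Constraint (b) with $k=j=1$ gives

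$$r_1\le H(Y_1|M_2,Q)-H(Y_1|X)\le I(X_1;Y_1|X_2).$$

Since $I(V;Y_2|Q)\le I(V,X_2;Y_2)$, constraint (a) with $k=j=2$ gives the second inequality, and (III~5) gives the third. Applying the hypothesis to each law $P_{X|U=u}$ in (III~4) gives $r_1+r_2\le I(X;Y_1|Q)\le I(X;Y_1)$, which is the fourth.

For achievability, take a pair satisfying (III~9). Split $M_1$ into $(M_{10},M_{11})$ with rates

$$R_{11}=\min\{R_1,I(X_1;Y_1|V,X_2)\},\qquad R_{10}=R_1-R_{11}.$$

Then $R_2+R_{10}\le I(V,X_2;Y_2)$, by the second inequality if $R_{10}=0$ and by the third otherwise. Draw superposed codewords $X_2^n(m_2)$, $V^n(m_2,m_{10})$ and $X_1^n(m_2,m_{10},m_{11})$ from $P_{X_2}$, $P_{V|X_2}$ and $P_{X_1|VX_2}$. Each receiver reads its message from a candidate that passes all of its tests:

| Receiver | First wrong index | Test that rejects it | Rate of such candidates |
|---|---|---|---|
| 2 | $m_2$ | $(V,X_2\mid\emptyset)$ | $R_2+R_{10}\le I(V,X_2;Y_2)$ |
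| 1 | $m_2$ | $(V,X_1,X_2\mid\emptyset)$ | $R_1+R_2\le I(X_1,X_2;Y_1)$ |
| 1 | $m_{10}$ | $(V,X_1\mid X_2)$ | $R_1\le I(X_1;Y_1\mid X_2)$ |
| 1 | $m_{11}$ | $(X_1\mid V,X_2)$ | $R_{11}\le I(X_1;Y_1\mid V,X_2)$ |

Multiply all rates by a factor slightly below one. In each row, either the inequality becomes strict, or the rate is zero and there is no false candidate. By Lemma II.2, the error probability tends to zero. ■

# CONCLUSION

The passage from block entropies to single-letter entropies leaves the same error at both receivers. Kept as a potential on sets of messages, this error reduces the unified outer bounds of [1] to the single inequality (III~3). The mixed-interference, noisy-interference and more-capable theorems then follow by applying their hypotheses to conditional laws, together with standard random coding.

# APPENDIX

➢ ***Power limits***

By the law of large numbers, the transmitted word of input $k$ has energy at most $n(1+\eta)P_k$ with probability tending to one. Let the transmitter send zeros in place of any word that violates this bound, and append $\lceil\eta n\rceil$ zeros to every word. All words now meet the power limit, the error probability still vanishes, and the rate loss tends to zero with $\eta$.

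➢ ***Attainment and closedness for discrete channels***

The vector of informations in (III~7) or (III~8) is an average over $q$ of a continuous function of $(P_{X_1|Q=q},P_{X_2|Q=q})$. It therefore ranges over the convex hull of a compact set. By Carathéodory's theorem this hull is compact, so the maxima are attained.

The same argument, with an average over $v$, shows that $\big(P_X,\,H(Y_2|V,X_2),\,I(X_1;Y_1|V,X_2)\big)$ ranges over a compact set. The four bounds in (III~9) are continuous functions of this vector, so the union is closed.

➢ ***Attainment for the Gaussian CIC***

Conditions (III~6) are equivalent to $|b|\le1\le|a|$. Necessity follows from Gaussian inputs with $W=X_1$. Sufficiency holds because, once the known input is subtracted, the weaker output is a degraded version of the stronger one.

We show that constant $Q$ and independent inputs $X_k\sim\mathcal N(0,P_k)$ maximize both terms in (III~7). They maximize $H(Y_1|Q)$ and $H(Y_2|Q)$, by the maximum-entropy property of the Gaussian law and Jensen's inequality. This settles the first term.

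The second term equals

$$H(Y_2|Q)-H(N_1)+H(A|Q)-H(B|Q),$$

where $A=X_1+N_1$, $B=bA+N$, and $N\sim\mathcal N(0,1-b^2)$ is independent of everything else. If $|b|=1$, the last two entropies cancel. Otherwise put $c=b(P_1+1)/(b^2P_1+1)$. Then

$$\begin{aligned}
H(A|Q)-H(B|Q)&=H(A|B,Q)-H(N)\le H(A-cB)-H(N)\\
&\le\tfrac12\log\frac{(1-cb)^2(P_1+1)+c^2(1-b^2)}{1-b^2}.
\end{aligned}$$

Equality holds for the stated inputs, because $A-cB$ is then Gaussian and independent of $B$. Thus (III~7) is attained, and it equals

$$\min\Big\{\psi(P_1+a^2P_2),\ \psi(P_1)+\psi\Big(\frac{P_2}{1+b^2P_1}\Big)\Big\}.$$

For the one-sided channel ($b=0$), noisy interference likewise means $|a|\le1$. The calculation for the second term, with the users exchanged, shows that (III~8) is attained and equals $\psi(P_2)+\psi\big(P_1/(1+a^2P_2)\big)$. ■
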